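# Robust Decision-Making under Hidden Budgets: a Dichotomy for Regular Nonnegative and Likelihood-Ratio Charges

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (MDP) becomes less conservative when the adversary must spread a perturbation budget along the trajectory. Dynamic programs for such problems put the remaining budget in the state, but a decision maker who sees only states and actions cannot observe it. We study the problem with the budget hidden, for finite discounted MDPs with polytopic local uncertainty sets and a history-dependent adversary.

For the multiplicative budget of Chow, Tamar, Mannor and Pavone, hiding the budget costs nothing. Their Bellman equation, which is known not to compute the optimal conditional value-at-risk (CVaR), gives the exact robust value over randomized policies. An $\epsilon$-optimal policy can be found in time polynomial in the model size, the budget, the effective horizon and $1/\epsilon$.

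We then prove a converse. Consider any charge for perturbations that is positive on average, locally bounded, smooth away from the nominal model, and either nonnegative or a continuous function of the realized likelihood ratio. If it is not a multiple of the log-likelihood ratio, then its Bellman equation underestimates the robust value of some MDP, and it has no such approximation scheme unless $\mathrm P=\mathrm{PSPACE}$. This covers budgets on the number of deviations, on total variation and on relative entropy.

## 1 Introduction

Rectangular robust MDPs [12, 17] are tractable because the adversary's choices at different steps are unrelated. For the same reason they are conservative. The usual remedy is to charge the adversary for each perturbation and bound the total charge. One then adds the remaining budget to the state and applies dynamic programming.

The resulting policy needs to know how much the adversary has spent. However, the adversary changes probabilities, and the decision maker sees only one sample from each changed distribution. This paper asks which budgets remain tractable when the spending is hidden.

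*Literature review*: Mannor, Mebel and Xu [15] bound the number of deviations from the nominal model. They give a dynamic program for a decision maker who learns when a deviation has occurred. Hardness results are known when the adversary instead fixes one model in advance, both for budgeted sets [15, 22] and for general coupled sets [21]. Our adversary acts along the trajectory, as in the tractable case of [15].

Chow, Tamar, Mannor and Pavone [4] bound the product of the likelihood ratios along a trajectory. They argue that this robust problem is tractable in two steps: it is equivalent to minimizing CVaR, and the optimal CVaR solves a Bellman equation in the risk level. Hau et al. [11] refuted the second step. Godbout and Durand [9] analyzed the failure for deterministic policies. Ding and Feinberg [7] relate the equation to a game in which the decision maker knows the current risk level, whose value is a lower bound on the optimal CVaR. CVaR itself can be optimized by tracking the accumulated cost [2, 16]. For the links between risk measures and robust MDPs, see [10].

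*Contributions*: Our first result is that the equation of [4] exactly solves the robust problem that motivated it, with a history-dependent adversary and a hidden budget, once policies may randomize (Theorem 3). The gap found in [11] is therefore precisely the value of randomization. A polynomial-time algorithm produces a near-optimal policy (Theorem 4).

Our main result is the converse (Theorem 5). Among regular charges that are nonnegative or depend only on the realized likelihood ratio, only the charge of [4], up to scale, has a Bellman equation that is always valid for a hidden budget. Unless $\mathrm P=\mathrm{PSPACE}$, no other charge in these classes has a fully polynomial approximation scheme. Local uncertainty sets are part of the input in both results. To our knowledge, neither result was known.

Several ideas are borrowed. Carrying a promise for every hidden state of the opponent is the method of games with one-sided information [1, 6], and our one-step linear program uses the sequence form [20]. The benefit of randomizing under ambiguity is studied in [5]. Hiding a clause from the decision maker comes from the hardness proof for partially observed MDPs [18].

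*Organization*: Section 2 states the problem. Sections 3 and 4 treat the multiplicative budget, and Section 5 gives the dichotomy. Section 6 lists what remains open. All proofs are in the appendix.

## 2 Preliminaries, Problem Formulation, and Motivation

### 2.1 Markov Decision Processes and CVaR

An MDP has finite state and action sets $\mathcal X,\mathcal A$, costs $C(x,a)\in[0,1]$, a nominal kernel $P$ and a discount factor $\gamma\in[0,1)$. Write $R=1/(1-\gamma)$ and $Z=\sum_t\gamma^tC(x_t,a_t)\in[0,R]$. A *policy* maps each history $h_t=(x_0,a_0,\dots,x_t)$ to a distribution on $\mathcal A$. For $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(Z)=\max\{\mathbb E[\xi Z]:\ 0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$

### 2.2 Perturbation Budgets

Each pair $(x,a)$ has a *local uncertainty set* $\mathcal U(x,a)$. This is a polytope of distributions on the support of $P(\cdot|x,a)$, given by linear inequalities and containing $P(\cdot|x,a)$.

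A *charge* is a real function $c(P,Q,i)$ with $c(P,P,i)=0$. It is the price of replacing a distribution $P$ on an ordered finite set by $Q$, when outcome $i$ then occurs.

An *adversary* $\sigma$ maps $(h_t,a_t)$ to some $Q_t\in\mathcal U(x_t,a_t)$. The next state is drawn from $Q_t$, and the adversary is charged $c(P(\cdot|x_t,a_t),Q_t,x_{t+1})$. The adversary is *admissible* for a budget $B\ge0$ if the running total of charges is at most $B$ on every history that can occur.

With $\delta=Q(i)/P(i)$, we consider two classes of charges.

- *Nonnegative charges* include the count $\mathbf 1\{Q\ne P\}$, total variation, relative entropy, $\max_j\log(Q(j)/P(j))$ and $|\log\delta|$.
- *Ratio charges* have the form $\varphi(\delta)$, with $\varphi$ continuous on $(0,\infty)$. They may be negative. Examples are $\log\delta$, $\delta-1$ and $1-\delta^{-1/2}$.

The *logarithmic charge* $\log\delta$ gives the multiplicative budget $\prod_t\delta_t\le1/\alpha$ of [4], where $\alpha=e^{-B}$.

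### 2.3 Problem Formulation

Let $J_x(\pi,\sigma)$ be the expectation of $Z$ from state $x$. The quantity of interest is
$$V_{\rm hid}(x,B)=\inf_\pi\ \sup_{\sigma\text{ admissible for }B}J_x(\pi,\sigma).\tag{1}$$

Define $V_{\rm obs}$ in the same way, but let the policy also observe $Q_0,\dots,Q_{t-1}$. Clearly $V_{\rm obs}\le V_{\rm hid}$. By the standard argument (Appendix A.1), $V_{\rm obs}$ is the unique bounded solution of the *budget Bellman equation*
$$V(x,b)=\min_a\Big[C(x,a)+\gamma\sup_Q\sum_{x'}Q(x')\,V\big(x',\,b-c(P(\cdot|x,a),Q,x')\big)\Big].\tag{2}$$
Here $Q$ ranges over the members of $\mathcal U(x,a)$ whose charge is at most $b$ for every possible outcome.

An *approximation scheme* for a charge takes a rational instance and $\epsilon\in(0,1)$, and computes (1) within $\epsilon$. Its running time must be polynomial in the input length, $B$, $R$ and $1/\epsilon$.

### 2.4 Motivation: Risk and Robustness

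Take the logarithmic charge, and let each $\mathcal U(x,a)$ be the full simplex on the nominal support. In the variable $y=e^{-b}$, equation (2) is then the CVaR Bellman equation of [4]. The next statement is Proposition 1 of [4], restated for history-dependent perturbations.

**Proposition 1 (Deterministic Policies).** *In this setting, the worst-case expected cost of a deterministic policy equals its nominal $\mathrm{CVaR}_\alpha(Z)$.*

The identity fails for randomized policies. CVaR reweights the decision maker's own coin tosses, and an error in the model cannot do that.

For example, take $\alpha=1/2$ and ignore normalization and discounting. A fair coin leads either to a sure cost $1/2$ or to a decision. The decision is between a sure cost $1$ and a lottery that costs $2$ with probability $1/4$ and $0$ otherwise. The two deterministic policies have CVaR $1$ and $7/8$. Now choose each action with probability $1/2$. If the adversary gives the decision state probability $z$, the largest expected cost it can cause is $1/2+\min(z,1/4)\le3/4$.

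## 3 Bellman Equation for the Hidden Multiplicative Budget

In Sections 3 and 4 the charge is logarithmic and the polytopes $\mathcal U(x,a)$ are arbitrary. An adversary has *level* $y$ if it is admissible for the budget $\log(1/y)$.

Let $\mathcal Z(x,a,y)$ be the set of vectors $z$, indexed by the support of $P(\cdot|x,a)$, such that $0\le z\le1$ and $z(\cdot)P(\cdot|x,a)\in y\,\mathcal U(x,a)$. It contains the constant vector $y$. Define
$$\mathbf T[G](x,y)=\min_a\ \max_{z\in\mathcal Z(x,a,y)}\Big[yC(x,a)+\gamma\sum_{x'}P(x'|x,a)\,G(x',z(x'))\Big].$$
Put $G^*(x,y)=yV_{\rm obs}(x,\log(1/y))$ and $G^*(x,0)=0$. The substitution $z=yQ/P$ turns (2) into $G^*=\mathbf T[G^*]$.

The decision maker does not know $y$, so it makes a promise for all levels at once. A *certificate at $x$* is an affine function $\ell$ on $[0,1]$, together with a policy $\pi$, such that
$$y\,J_x(\pi,\sigma)\le\ell(y)\quad\text{for every }y\in(0,1]\text{ and every }\sigma\text{ of level }y.$$

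**Lemma 2 (Backup of Certificates).** *Suppose each $G(x',\cdot)$ is the minimum of a finite nonempty list of certificates at $x'$. Then $\mathbf T[G](x,\cdot)$ is concave and piecewise linear, and every affine function above it on $[0,1]$ is a certificate at $x$. Its policy draws an action, observes $x'$, draws a certificate from the list at $x'$, and follows it. A linear program of polynomial size gives the probabilities.*

**Theorem 3 (Optimality Condition).** *For the logarithmic charge, $V_{\rm hid}=V_{\rm obs}$ in every instance, and a randomized policy attains the infimum in (1).*

With full local simplices, the fixed point computed in [4] is thus the robust value over randomized policies. The optimal CVaR is the robust value over deterministic ones.

## 4 Value Iteration with Tangent Lines

The algorithm of [4] interpolates the value function on a geometric grid. We keep that grid but use tangents in place of chords, because tangents are certificates.

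**Algorithm 1.** Let $\iota=\epsilon/(6R^2)$ and $y_i=(1+\iota)^{-i}$. Let $N$ be the least index with $y_N\le\alpha\iota$.

1. At each state, start with the single line $y\mapsto Ry$. Call the resulting function $G_0$.
2. Repeat $\lceil R\log(3R/\epsilon)\rceil$ times, at each state $x$:
   - Compute a supporting line of $\mathbf T[G_n](x,\cdot)$ at each of $y_1,\dots,y_N$.
   - Round slopes up by at most $\iota R$ and intercepts up by at most $Ry_N$, to fixed dyadic grids.
   - Attach policies by Lemma 2. Let $G_{n+1}(x,\cdot)$ be the minimum of these lines and $Ry$.
3. Return the certificate $\ell$ at $x_0$ that is smallest at $\alpha$.

**Theorem 4 (Convergence and Error Bound).** *For the logarithmic charge, the returned policy has worst-case cost at most $\ell(\alpha)/\alpha$, and*
$$V_{\rm hid}(x_0,B)\le\ell(\alpha)/\alpha\le V_{\rm hid}(x_0,B)+\epsilon.$$
*On rational instances, the running time is polynomial in the input length, $B$, $R$ and $1/\epsilon$.*

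Besides the current state, the policy remembers only the time and the index of one line.

## 5 A Dichotomy for Hidden Budgets

We need regularity only for transitions with two outcomes.

**Assumption 1 (Regular Charge).** Let $P=(p,1-p)$ with $p\in(0,1)$, and let $Q=(q,1-q)$. As a function of $q\in(0,1)$, each $c(P,Q,i)$ is locally bounded, and is twice continuously differentiable for $q\ne p$. Moreover, $\sum_iQ(i)\,c(P,Q,i)>0$ for $q\neq p$.

Every example in Section 2.2 is regular.

**Theorem 5 (Dichotomy).** *Let $c$ be a regular charge that is nonnegative or is a ratio charge. If $c$ is a positive multiple of the logarithmic charge, then Theorems 3 and 4 apply after rescaling the budget. Otherwise:*

1. *$V_{\rm obs}<V_{\rm hid}$ in some instance.*
2. *There is no approximation scheme for $c$ unless $\mathrm P=\mathrm{PSPACE}$.*

For the counting charge, (2) is an ordinary rectangular robust MDP with $|\mathcal X|(\lfloor B\rfloor+1)$ states. There the hardness comes entirely from hiding the count.

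The proof rests on one number. A *coin* is a transition with outcomes $1$ and $0$. Outcome $1$ has nominal probability $p$, and the adversary may choose any probability in $[p,q]$, where $0<p<q<1$ are rational. Write the choice as $q_u=q-u(q-p)$ with $u\in[0,1]$, and let $c_i(u)$ be the charge for outcome $i$. Thus $u=0$ is the full perturbation and $u=1$ is none. Define
$$s(u)=q_u\big(c_1(0)-c_1(u)\big)+(1-q_u)\big(c_0(0)-c_0(u)\big),\qquad k=\sup_{0<u\le1}\frac{s(u)}u.$$

Suppose an observer keeps accounts as if $u=0$ at every toss. Then $s(u)$ is the adversary's expected saving relative to those accounts. For the logarithmic charge, $s(u)$ is minus the relative entropy of $q_u$ from $q$, so $k=0$.

**Lemma 6 (Detecting the Logarithm).** *Let $c$ be a regular nonnegative or ratio charge that is not a positive multiple of the logarithmic charge. Then some coin has $k\ne0$.*

For ratio charges, this is a relative of the classical characterization of the logarithmic scoring rule [3].

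**Theorem 7 (Hardness Criterion).** *If a regular charge has a coin with $k\ne0$, then conclusions 1 and 2 of Theorem 5 hold. They hold even for instances in which every transition is either unperturbable or a copy of that coin.*

Lemma 6 and Theorem 7 give Theorem 5.

The construction for Theorem 7 has three parts. First, by spreading small deviations over many tosses, the adversary can move its balance far from the observer's accounts while leaving almost no evidence. This gives it a hidden register that moves in one direction. Second, a statistical test converts the balance into a prescribed cost. Third, the register stores a clause of a formula and whether that clause is satisfied yet. The decision maker cannot read the register, so it must satisfy every clause.

## 6 Conclusion

The Bellman equation of [4] exactly solves a non-rectangular robust problem with a hidden budget. Among regular nonnegative and ratio charges, only the logarithmic one has this property.

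Two cases remain open. Our hard instances use local uncertainty sets, so we do not classify budgets when every transition may be perturbed over its whole simplex. We also do not cover charges outside the two classes for which every coin has $k=0$, such as differences of quadratic scores.

## A Proofs of Theoretical Results

### A.1 Proof of Equation (2) and Proposition 1

The nominal distribution is always affordable. So the right side of (2) is a $\gamma$-contraction on bounded functions, with a unique fixed point $V$. An observing policy knows $b$, and by acting greedily it guarantees cost at most $V$. An adversary that answers every action with an $\epsilon$-maximizing $Q$ forces cost at least $V-\epsilon R$ against every policy. Hence $V=V_{\rm obs}$.

For Proposition 1, fix a deterministic policy. An admissible adversary induces a path law whose density with respect to the nominal law is at most $1/\alpha$.

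Conversely, let $\xi$ be such a density and put $L_t=\mathbb E[\xi|h_t]$. On histories consistent with the policy and with $L_t>0$, multiply the nominal kernel by $L_{t+1}/L_t$. Elsewhere use the nominal kernel. This adversary is admissible and induces $\xi$. The formula for CVaR in Section 2.1 finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $\ell_{x',j}$ be the certificates at $x'$. The tuples $\zeta=(y,(z_a)_a)$ with $y\in[0,1]$ and $z_a\in\mathcal Z(x,a,y)$ form a polytope. The $z_a$ are chosen independently given $y$, so
$$\mathbf T[G](x,y)=\max_{(z_a)}\ \min_a\Big[yC(x,a)+\gamma\sum_{x'}P(x'|x,a)\min_j\ell_{x',j}(z_a(x'))\Big].$$
This is a linear program with $y$ on its right-hand side. Its value is therefore concave and piecewise linear in $y$.

Let $\ell\ge\mathbf T[G](x,\cdot)$ be affine. Let $\mu$ range over nonnegative weights with $\sum_a\mu_a=1$ and $\sum_j\mu_{a,x',j}=\mu_a$ for all $a,x'$. Put
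$$\Phi(\mu,\zeta)=\sum_a\mu_a\,yC(x,a)+\gamma\sum_{a,x',j}\mu_{a,x',j}P(x'|x,a)\,\ell_{x',j}(z_a(x'))-\ell(y).$$
The function $\Phi$ is affine in each argument, and
$$\max_\zeta\min_\mu\Phi=\max_y\big(\mathbf T[G](x,y)-\ell(y)\big)\le0.$$
By the minimax theorem, some $\mu$ satisfies $\Phi(\mu,\zeta)\le0$ for all $\zeta$. Dualizing the maximization over $\zeta$ gives a linear program of polynomial size for $\mu$.

Let $\pi$ play $a$ with probability $\mu_a$ and, on seeing $x'$, follow certificate $j$ with probability $\mu_{a,x',j}/\mu_a$. Take an adversary $\sigma$ of level $y$ that answers $a$ with $Q_a$. Then $z_a=yQ_a/P(\cdot|x,a)$ lies in $\mathcal Z(x,a,y)$, and the continuation of $\sigma$ at $x'$ has level $z_a(x')$.

Since $yQ_a(x')=P(x'|x,a)z_a(x')$, the certificates at the successors give
$$yJ_x(\pi,\sigma)\le\Phi(\mu,\zeta)+\ell(y)\le\ell(y).$$
Terms with $z_a(x')=0$ cause no problem, because every certificate is nonnegative at $0$ by continuity. ∎

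### A.3 Proof of Theorem 3

The operator $\mathbf T$ is monotone. Every $z\in\mathcal Z(x,a,y)$ has $P$-mean $y$, so for constants $v,w$,
$$\mathbf T[G+wy+v]=\mathbf T[G]+\gamma(wy+v).\tag{3}$$
The line $G_0=Ry$ is a certificate with any policy, and $G^*\le G_0\le G^*+Ry$. Hence $\mathbf T^n[G_0]\le G^*+\gamma^nRy$.

By Lemma 2 and induction, $\mathbf T^n[G_0](x,\cdot)$ is a minimum of finitely many certificates. Evaluating at $y=\alpha$ gives $V_{\rm hid}\le V_{\rm obs}+\gamma^nR$ for every $n$, which proves equality.

The policies form a countable product of simplices, which is compact. Each $J_x(\cdot,\sigma)$ is continuous on it, so the supremum over $\sigma$ is lower semicontinuous and attains its minimum. ∎

### A.4 Proof of Theorem 4

First, $\mathbf T$ preserves the property of being nondecreasing in $y$. Indeed, if $z\in\mathcal Z(x,a,y)$ and $t\in[0,1]$, then $(1-t)z+t\mathbf 1$ dominates $z$ and lies in $\mathcal Z(x,a,(1-t)y+t)$.

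Suppose $G_n$ is a nondecreasing finite minimum of certificates with $G^*\le G_n\le Ry$. Then $H=\mathbf T[G_n](x,\cdot)$ is concave and nondecreasing, with $0\le G^*\le H\le Ry$. Its supporting line $\ell_i$ at $y_i\in(0,1)$ has nonnegative slope and intercept. By Lemma 2, $G_{n+1}$ satisfies the same hypotheses as $G_n$.

For $y_i\le y\le(1+\iota)y_i$,
$$\ell_i(y)\le(y/y_i)H(y_i)\le H(y)+\iota Ry.$$
For $y\le y_N$, the line $Ry$ is at most $Ry_N$. Allowing for rounding,
$$G_{n+1}\le\mathbf T[G_n]+2R(\iota y+y_N).$$
By (3) and induction,
$$G^*\le G_n\le G^*+\gamma^nRy+2R^2(\iota y+y_N).$$
At $y=\alpha$, the error after division by $\alpha$ is at most $\gamma^nR+4R^2\iota\le\epsilon$. Theorem 3 identifies $G^*(x_0,\alpha)/\alpha$ with $V_{\rm hid}(x_0,B)$.

Finally, $N=O\big(\iota^{-1}(B+\log\iota^{-1})\big)$. Each supporting line comes from a dual solution of the first linear program in A.2, and rounding keeps all bit lengths polynomial. The number $\alpha$ is used only to choose $N$ and the final line, for which polynomially many bits suffice. ∎

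### A.5 Proof of Lemma 6

Suppose $c\ge0$, and take any coin. We have $c_i(1)=0$, and Assumption 1 makes some $c_i(0)$ positive. Hence $k\ge s(1)=pc_1(0)+(1-p)c_0(0)>0$.

Now suppose $c=\varphi(\delta)$, and put $\psi(\delta)=\delta\varphi'(\delta)$ for $\delta\ne1$. For any coin,
$$s(u)=\int_{q_u}^{q}\Big[\frac{q_u}{t}\,\psi\Big(\frac tp\Big)-\frac{1-q_u}{1-t}\,\psi\Big(\frac{1-t}{1-p}\Big)\Big]dt.\tag{4}$$
At $u=1$ the integral may be improper, and it converges because $\varphi$ is continuous. Therefore
$$s'(0)=(q-p)\big(\psi(a)-\psi(b)\big),\qquad a=\frac qp,\quad b=\frac{1-q}{1-p}.$$
Every rational pair $a>1>b>0$ arises from a coin, namely the one with $p=(1-b)/(a-b)$ and $q=ap$. If $\psi(a)>\psi(b)$ for such a pair, then $k\ge s'(0)>0$.

Otherwise, by continuity, $\psi(a)\le\psi(b)$ whenever $a>1>b$. We claim that $\psi\ge0$ on $(0,1)$. If not, $\psi$ is bounded above by a negative constant on $(1,\infty)$, so $\varphi(\delta)\to-\infty$ as $\delta\to\infty$. The mean charge for $q=1/2$ is then negative for small $p$, contrary to Assumption 1.

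Since $(1-q_u)/(1-t)\ge1\ge q_u/t$, the integrand in (4) is at most
$$\frac{q_u}t\Big[\psi\Big(\frac tp\Big)-\psi\Big(\frac{1-t}{1-p}\Big)\Big]\le0.$$
If $\psi$ is not constant, choose a coin with $\psi(a)<\psi(b)$. Then $s(u)<0$ on $(0,1]$ and $s'(0)<0$. So $s(u)/u$ extends to a negative continuous function on $[0,1]$, and $k<0$.

If $\psi$ is a constant $\kappa$, then $\varphi=\kappa\log$, and Assumption 1 gives $\kappa>0$. This is the excluded case. ∎

### A.6 Proof of Theorem 7

Fix a coin with $k\ne0$. Constants in $O(\cdot)$ depend only on the coin. We first build a finite-horizon MDP with undiscounted real costs, and normalize it in Step 6.

**Notation.** By Assumption 1, after dividing charges and budgets by a fixed integer we may assume
$$|c_i(u)-c_i(0)|\le u\qquad(0\le u\le1).\tag{5}$$
Thus $|c_i(0)|\le1$, $|c_i(u)|\le2$ and $|k|\le1$.

Let $W$ be a large integer, $r=W^{2/3}$ and $B=3W^4$. The function $s(u)/u$ is Lipschitz near $0$, so there is $u^*\in[1/W,1]$ with
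$$s(u^*)/u^*=k+O(1/W).\tag{6}$$

For a toss with outcome $i$, put $X=(q-i)/(q-p)$. This variable is bounded, and its conditional mean is the adversary's choice $u$. Let $d=qc_1(0)+(1-q)c_0(0)>0$. Then
$$c_i(0)=d-eX,\qquad e=(q-p)\big(c_1(0)-c_0(0)\big),\quad|e|\le2.\tag{7}$$

With sums over all tosses so far, define the *book balance* and the *surplus*
$$\beta=B-\sum c_i(0),\qquad\Delta=\sum\big(c_i(0)-c_i(u)\big).$$
The true remaining budget is $b=\beta+\Delta$. The book balance depends only on the counts of the two outcomes, which we store in the state.

#### Step 1: Reading the surplus

**Lemma 8 (Meter).** *Let $F:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $F(0)=0$. There is a terminating gadget without decisions, with polynomially many states in $W$, and with length and costs $O(W^4)$, that has the following properties. If it is entered with $2W^4\le\beta\le4W^4$ and $|\Delta|\le W^4$, every admissible adversary causes expected cost at most $F(\Delta)+O(r)$. If moreover $|\Delta|\le W$, some admissible adversary causes expected cost at least $F(\Delta)-O(r)$.*

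*Proof.* The gadget has two phases.

In the first phase, toss the coin at cost $-X$ per toss until $\beta\le2W$. If this has not happened after $N_1=\lceil8W^4/d\rceil$ tosses, terminate with cost $-(W^4+N_1)$. Let $\Delta'$ be the surplus at the end of this phase.

The second phase starts with true balance $b=2W+\Delta'+O(1)\ge0$. Write $F_j=F(j-2W)$. An unperturbable transition draws $j$ uniformly from $\{1,\dots,3W\}$. The coin is then tossed $N_2$ times, where $N_2d=j+O(1)$. The test is *passed* if $\sum X\le r$ over these tosses. The terminal cost is
$$F_0+3W(F_j-F_{j-1})\,\mathbf 1\{\text{pass}\}.$$
Its expectation is
$$F_0+\sum_{j=1}^{3W}(F_j-F_{j-1})\,\mathbb P(\text{pass}\mid j),\qquad\text{where }0\le F_j-F_{j-1}\le1.\tag{8}$$

By Doob's inequality, the martingale $\sum(X-u)$ stays in $[-r,r]$ throughout the second phase, except with probability $O(W/r^2)=O(W^{-1/3})$. Call this the good event.

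*Upper bound.* On the good event, passing implies $|\sum X|\le r$ and $\sum u\le2r$. By (5) and (7), the charge in the second phase is then at least $N_2d-4r$. This is unaffordable if $j\ge b+5r$, so $\mathbb P(\text{pass}\mid j)=O(W^{-1/3})$ for those $j$. Since $b\ge0$, expression (8) is at most
$$F(b+5r-2W)+O(r)\le F(\Delta')+O(r).$$
The cost of early termination is also at most $F(\Delta')$, because $|\Delta'|\le W^4+N_1$.

By (5), $F(\Delta')\le F(\Delta)+\sum u$, where the sum is over the first phase. The tosses of that phase have expected cost $-\mathbb E\sum u$. Adding the two phases gives the upper bound.

*Lower bound.* Let the adversary choose $u=0$ while its balance is at least $1$, and $u=1$ otherwise. Since $|\Delta|\le W$, it uses $u=0$ throughout the first phase. So $\Delta'=\Delta$, and those tosses have expected cost $0$. By Hoeffding's inequality, early termination has probability $e^{-\Omega(W^4)}$.

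Suppose $j\le b-3r$ and the good event occurs. By (7), the running charge in the second phase stays below $j+2r+O(1)$. The adversary therefore keeps $u=0$ and passes. Since $b-3r\le3W$, expression (8) is at least
$$F(b-3r-1-2W)-O(r)\ge F(\Delta)-O(r).\qquad\square$$

#### Step 2: Encoding a formula

Take a CNF formula with clauses $K_1,\dots,K_M$ and $T\ge2$ variables. The variables are set in order. Each is either *controlled* by the decision maker or is a fair random bit. It is PSPACE-hard to distinguish two cases:

- **Yes:** some strategy always satisfies the formula.
- **No:** every strategy satisfies it with probability at most $1/2$.

This follows from the public-coin protocol with perfect completeness for PSPACE [14, 19]. One writes the verifier's final test in CNF, using extra controlled variables at the end.

Let $h=1/(16M^2)$ and $w_j=(j-\frac12)/M$. Let $g_j:\mathbb R\to[0,1]$ rise linearly from $0$ at $(j-1)/M$ to $1$ at $w_j$, fall linearly to $0$ at $w_j+h$, and vanish elsewhere. At each point at most one $g_j$ is positive, and
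$$g_j(\theta')-g_j(\theta)\le2M(\theta'-\theta)\qquad(\theta\le\theta').\tag{9}$$

Let $\lambda_t$ be the literal made true at stage $t$. For positions $\theta_1\le\dots\le\theta_T$, define
$$\Pi=\sum_jg_j(\theta_T)-\sum_{t=1}^T\ \sum_{j:\lambda_t\in K_j}g_j(\theta_t)-2M(\theta_T-\theta_1).$$
We use two properties of $\Pi$.

**(a)** If the formula is satisfied, then $\Pi\le0$. This is clear if every $g_j(\theta_T)$ vanishes. If $g_j(\theta_T)>0$, choose $t$ with $\lambda_t\in K_j$ and apply (9) to $\theta_t\le\theta_T$.

**(b)** Fix $j$. Let $\theta_t=w_j$ if none of $\lambda_1,\dots,\lambda_t$ lies in $K_j$, and $\theta_t=w_j+h$ otherwise. Then the double sum vanishes, and
$$\Pi\ge\mathbf 1\{K_j\text{ is unsatisfied}\}-\frac1{8M}.$$

Group the terms as $\Pi=\sum_tv_t(\theta_t)$. The function $v_t$ depends only on $t$ and $\lambda_t$, vanishes at $0$, and is $L$-Lipschitz with $L=34M^2$.

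#### Step 3: The MDP

Assume $W\ge T$. Put $A=W/2$ and
$$F^{(t)}(\Delta)=\frac\Delta2+\frac{|k|A}{2L}\,v_t\Big(\frac{\Delta}{kA}\Big).$$
This is where $k\neq0$ is used. The function $F^{(t)}$ satisfies the hypotheses of Lemma 8.

Stage $t$ of the MDP proceeds as follows.

1. Variable $t$ is set, by an action or by an unperturbable fair bit.
2. The coin is tossed $n=W^3$ times, at no cost.
3. An unperturbable transition stops the stages with probability $1/(T-t+1)$.

The stopping stage $\tau$ is thus uniform on $\{1,\dots,T\}$. On stopping, the decision maker pays $-(k/2+W^{-1/2})S$, where $S$ is the sum of $X$ over all tosses so far. The process then enters the meter for $F^{(\tau)}$.

There are at most $W^4$ tosses before the meter. So every choice of $u$ is affordable there, and the entry conditions of Lemma 8 hold. The state records a bounded number of counters, the latest outcome and the current literal. It does not record earlier literals, so the MDP has polynomial size.

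Write $\mathbb E_T$ for expectation conditional on $\tau=T$. The first $t$ stages have the same law given $\tau=t$ as given $\tau=T$. Hence, for any positions $\theta_t$ determined by the end of stage $t$,
$$\frac{|k|A}{2L}\,\mathbb E\,v_\tau(\theta_\tau)=\Lambda\,\mathbb E_T\Pi,\qquad\Lambda=\frac{|k|W}{4LT}.\tag{10}$$

#### Step 4: Upper bound against every adversary

Fix an admissible adversary and a policy, which may be an observing one. Let $\xi_t$ be the sum of $u$ over the first $t$ stages, and put $\theta_t=\xi_t/A$. These positions are nondecreasing, and $\mathbb ES=\mathbb E\xi_\tau$.

On entry to the meter,
$$\Delta=\sum s(u)+Y\le k\xi_\tau+Y,$$
where $Y$ is a stopped martingale. By (5), $\mathbb EY^2\le\mathbb E\sum u^2\le\mathbb E\xi_\tau$. Since $F^{(\tau)}$ is nondecreasing and 1-Lipschitz,
$$F^{(\tau)}(\Delta)\le\frac{k\xi_\tau}2+\frac{|k|A}{2L}\,v_\tau(\theta_\tau)+|Y|.$$
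Apply Lemma 8, add the payment on stopping, and use (10). This gives
$$J\le\Lambda\,\mathbb E_T\Pi+\sqrt{\mathbb E\xi_\tau}-W^{-1/2}\,\mathbb E\xi_\tau+O(r)\le\Lambda\,\mathbb E_T\Pi+O(r),\tag{11}$$
because $\sqrt x-W^{-1/2}x\le\sqrt W/4$ for all $x\ge0$.

In a Yes instance, follow a satisfying strategy. Property (a) and (11) give $V_{\rm hid}\le O(r)$.

#### Step 5: Lower bound against every policy

Take a No instance and a policy that sees only states and actions. We describe a randomized adversary. It is a finite mixture of admissible adversaries, so it gives a lower bound on the supremum in (1).

The adversary draws $j$ uniformly from $\{1,\dots,M\}$. Let $\theta_0=0$, and let $\theta_t\in[0,1]$ now be the positions in (b). At each toss of stage $t$, independently, it chooses $u=u^*$ with probability
$$\rho_t=\frac{A(\theta_t-\theta_{t-1})}{n\,u^*}\le1,$$
and $u=0$ otherwise. In the meter it follows the strategy of Lemma 8 if $|\Delta|\le W$, and uses $u=1$ otherwise.

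*The cost it causes.* We have $\mathbb ES=A\,\mathbb E\theta_\tau$. By (6), on entry to the meter,
$$\Delta=kA\theta_\tau+O(1)+Y'.$$
Here $Y'$ is a stopped martingale with increments bounded by $2$. By (5), its total conditional variance is at most $\sum_tn\rho_t(u^*)^2\le A$. Thus $\mathbb E|Y'|\le\sqrt A$.

Since $|kA\theta_\tau|\le W/2$, Freedman's inequality [8] gives $\mathbb P(|\Delta|>W)\le e^{-\Omega(W)}$. All costs and lengths are polynomial in $W$, so this event contributes $O(1)$. Lemma 8 and (10) now give
$$J\ge\mathbb EF^{(\tau)}(kA\theta_\tau)-\Big(\frac k2+W^{-1/2}\Big)A\,\mathbb E\theta_\tau-O(r)\ge\Lambda\,\mathbb E_T\Pi-O(r).\tag{12}$$

*The evidence it leaves.* Let $\mathbb P_j$ be the law of the states and actions during the $T$ stages, given $j$ and $\tau=T$. Let $\mathbb P_0$ be the corresponding law when $u=0$ throughout.

Under $\mathbb P_j$, a toss in stage $t$ gives outcome $1$ with conditional probability $q-(q-p)A(\theta_t-\theta_{t-1})/n$. All other conditional probabilities agree with those of $\mathbb P_0$. By the chain rule,
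$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le O\Big(\frac{A^2}n\Big)\,\mathbb E_j\sum_t(\theta_t-\theta_{t-1})^2=O(1/W).$$
By Pinsker's inequality, the total variation distance is $O(W^{-1/2})$.

Under $\mathbb P_0$ the policy is a randomized strategy for the formula. Hence $\sum_j\mathbb P_0(K_j\text{ is unsatisfied})\ge1/2$. With (b), this yields
$$\mathbb E_T\Pi\ge\frac1{2M}-\frac1{8M}-O(W^{-1/2}).$$
So (12) gives $V_{\rm hid}\ge3\Lambda/(8M)-O(r)$.

#### Step 6: Conclusions

For a large enough constant $C_0$ and every $W\ge C_0(M^3T)^3$, Steps 4 and 5 give
$$V_{\rm hid}\le\frac{\Lambda}{8M}\ \text{ in Yes instances},\qquad V_{\rm hid}\ge\frac\Lambda{4M}\ \text{ in No instances}.\tag{13}$$

*Normalization.* Let $H=O(W^4)$ bound the horizon, and store the time in the state. Set $\gamma=1-1/(H+1)$, and multiply the cost at time $t$ by $\gamma^{-t}\le3$. Then apply one increasing affine map to all costs, including that of the absorbing state, to place them in $[0,1]$. The gap in (13) remains inverse polynomial in $W$, and $B$ and $R$ are $O(W^4)$.

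*Conclusion 1.* Take two controlled variables, and two unit clauses stating that the second variable is true and that it is false. This is a No instance with $M=T=2$.

If $K_j$ is the unsatisfied clause, then (9) gives $\Pi=g_j(\theta_2)-4(\theta_2-\theta_1)\le g_j(\theta_1)$. An observing policy knows $\theta_1=\xi_1/A$ before it sets the second variable. It can therefore leave unsatisfied a clause with $g_j(\theta_1)=0$. By (11), $V_{\rm obs}\le O(r)$. For large $W$ this is less than $\Lambda/(4M)\le V_{\rm hid}$.

*Conclusion 2.* The construction uses only three real constants, $c_0(0)$, $c_1(0)$ and $k$. The number $u^*$ appears only in the analysis. Rounding the three constants to $O(\log W)$ bits changes total costs and the thresholds in Lemma 8 by $O(1)$, which all the estimates tolerate.

Take $W$ to be a fixed polynomial in the length of the formula. The rational instance can then be built in polynomial time from logarithmically many advice bits. By (13), an approximation scheme would give $\mathrm{PSPACE}\subseteq\mathrm P/\log$. Karp and Lipton [13] showed that this inclusion implies $\mathrm P=\mathrm{PSPACE}$.

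For the counting and total variation charges, the three constants are rational. No advice is then needed, and (13) is an ordinary PSPACE-hardness reduction. ∎
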